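\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\V}{\mathbf{V}}
\newcommand{\rel}[1]{\mathsf{#1}}
\newcommand{\Gd}{\rel{Gd}}
\newcommand{\Back}{\mathrm{Back}}
\newcommand{\Succ}{\rel{Succ}}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title{Monotonic Determinacy under Frontier-Guarded Rules:\\ Two Decidability Dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when monotonic determinacy of a Boolean conjunctive query (CQ) over views is decidable under constant-free frontier-guarded existential rules. Benedikt, Kikot, Marti and Ostropolski-Nalewaja exhibited simple rules for which it is not. We strengthen their results to two classifications, each valid over all instances and over finite instances. For CQ views, the problem is decidable when every rule body has a chordal Gaifman graph, and hence for all guarded rules. For every non-chordal graph, it is undecidable under a fixed pair of rules: one linear, and one frontier-one with that body graph. For views that are unions of CQs, we classify every individual rule set, allowing queries and views to use additional relations. The problem is then decidable if and only if every finite database has a finite universal model.
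\end{abstract}

\section{Introduction}

A user who sees a database only through views $\V$ can answer a query $Q$ only if the views carry enough information. When $Q$ and $\V$ are free of negation, one would like the answer to depend monotonically on that information. Given rules $\Sigma$ describing the legal databases, a Boolean query $Q$ is \emph{monotonically determined} over $\V$ w.r.t.\ $\Sigma$ if, for all models $I,I'$ of $\Sigma$,
\[
I\models Q \ \text{ and }\ \V(I)\subseteq\V(I') \quad\text{imply}\quad I'\models Q .
\]
For conjunctive queries (CQs) and CQ views without rules, this property is decidable and amounts to the existence of a CQ rewriting \cite{LMSS,NSV}. Recursive queries and views are treated in \cite{BKOR}.

The closest earlier work is by Benedikt, Kikot, Marti and Ostropolski-Nalewaja \cite{BKMO}. They found that frontier-guarded rules cause undecidability even when neither the query nor the views are recursive. For a Boolean CQ $Q$, and with infinite instances allowed, they proved the following.
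\begin{itemize}
\item \emph{With CQ views, two rule classes are decidable:} frontier-one rules, and linear rules (their Theorems 8 and 9).
\item \emph{With CQ views, mixing the two classes is undecidable} (Theorem 16). The rules are part of the input and encode a cellular automaton.
\item \emph{With unions of CQs (UCQs) as views, unary inclusion dependencies are undecidable} (Theorems 17 and 18). The proofs use particular dependencies that generate the axes of a grid.
\end{itemize}
These results do not say where decidability ends. For CQ views they do not settle guarded rules. For UCQ views they leave room for rule sets that have an infinite chase but cannot be used to build a grid. We answer both questions.

\begin{example}
Consider the frontier-one rule
\[
A(u)\wedge E_1(u,x)\wedge E_2(x,v)\wedge E_3(v,u)\to A(v),
\]
whose body is a triangle. With CQ views, we will see that such rules can be mixed freely with linear or guarded rules without losing decidability. A single rule whose body is a four-cycle can lose it.

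With UCQ views, the one rule $R(x,y)\to\exists z\,R(y,z)$ will suffice for undecidability. Adding $R(x,y)\to R(y,x)$ restores decidability, because the symmetric closure of a database is then a finite universal model.
\end{example}

\para{Contributions}
Queries are Boolean, and queries, views and rules contain no constants. Each result holds over all instances and also over finite instances.
\begin{itemize}
\item With CQ views, monotonic determinacy of UCQs is decidable for frontier-guarded rules with \emph{chordal} bodies (Theorem~\ref{thm:chordal}). These include all guarded rules, and so all linear rules.
\item Every non-chordal graph is the body graph of a full frontier-one rule that, together with one linear rule, makes the problem undecidable for CQ views (Theorem~\ref{thm:cycle}). The two rules and the CQ are fixed, and base relations are at most binary. This strengthens the CQ part of \cite[Theorem 16]{BKMO}.
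\item With UCQ views, \emph{every} fixed set of frontier-guarded rules gives an undecidable problem for CQs, unless all finite databases have finite universal models (Theorem~\ref{thm:ucq}). Queries and views may here use relations not mentioned in the rules. This extends \cite[Theorems 17 and 18]{BKMO} to exactly those frontier-guarded rule sets for which undecidability holds.
\end{itemize}
The difficulty in the last result is that we cannot design the rules. All we know is that some chase cannot be folded into a finite part of itself. We express this fact by a universal sentence and extract a grid from it.

\para{Organization}
Section~\ref{sec:prelim} fixes notation and lists the results that we import. Section~\ref{sec:tools} states our tools. Section~\ref{sec:dec} proves decidability, Section~\ref{sec:und} proves undecidability, and Section~\ref{sec:conc} concludes. All proofs not given in the body are in the appendix.

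\section{Preliminaries}\label{sec:prelim}

An \emph{instance} is a possibly infinite set of facts over a finite schema. We regard it as a structure on its active domain, and we identify a conjunction of atoms with its canonical database. Base relations have positive arity. We say that $I$ \emph{maps into} $J$ if there is a homomorphism from $I$ to $J$. Substructures are induced substructures.

The \emph{Gaifman graph} joins two distinct elements when they occur in a common fact. A \emph{clique} of an instance is a clique of this graph. A set of elements is \emph{guarded} if it is empty or contained in one fact. A graph is \emph{chordal} if it has no chordless cycle of length at least four. A finite graph is chordal exactly when it has a tree decomposition whose bags are cliques.

\para{Existential rules}
A rule, or TGD, is a sentence $\beta\to\exists\bar y\,\eta$ in which the body $\beta$ and the head $\eta$ are nonempty conjunctions of atoms. Rule sets are finite. Rules, queries and views use neither constants nor equality. The \emph{frontier} consists of the variables shared by body and head. A rule is \emph{full} if $\bar y$ is empty, \emph{linear} if $\beta$ is one atom, and \emph{frontier-one} if the frontier is one variable. It is \emph{guarded} if a body atom contains all body variables, and \emph{frontier-guarded} (an FGTGD) if a body atom contains the frontier. Its \emph{body graph} is the Gaifman graph of $\beta$. We call it \emph{chordal} if this graph is chordal.

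For full rules $\Pi$, we write $\Pi(I)$ for the closure of $I$ under $\Pi$. We write $I\wedge\Sigma\models Q$ if $Q$ holds in all models of $\Sigma$ containing $I$.

\para{Universal models}
A \emph{universal model} of $D$ and $\Sigma$ is a model of $\Sigma$ that contains $D$ and maps into every such model by a homomorphism fixing $D$. The chase produces one. Any homomorphism from $D$ to a model of $\Sigma$ extends to a universal model. We say that $\Sigma$ \emph{has finite universal models} if every finite $D$ has a finite universal model. Such sets are also called finite expansion sets \cite{BLMS}. A finite universal model can be computed whenever one exists \cite{DNR}.

\para{Views and counterexamples}
The \emph{view image} $\V(I)$ contains $V(\bar c)$ for each view $V$ and each answer $\bar c$ to its definition on $I$. A \emph{counterexample} is a pair of models $I,I'$ of $\Sigma$ with $\V(I)\subseteq\V(I')$, $I\models Q$ and $I'\not\models Q$. Monotonic determinacy says that there is no counterexample. \emph{Finite} monotonic determinacy says that there is none with $I,I'$ finite.

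For CQ views, $\Back(I)$ contains one \emph{block} for each fact $V(\bar c)$ of $\V(I)$. The block is a copy of the body of $V$, with the \emph{exposed} elements $\bar c$ for the answer variables and fresh \emph{hidden} elements for the other variables. Then $\Back(I)$ maps into every $I'$ with $\V(I)\subseteq\V(I')$, by a homomorphism fixing the exposed elements. So a model $I$ of $\Sigma\wedge Q$ is the first half of a counterexample exactly when $\Back(I)\wedge\Sigma\not\models Q$; compare \cite[Proposition 1]{BKMO}.

\para{Results on guarded logics}
We use three published results.
\begin{itemize}
\item[(G1)] \cite{BCS} Satisfiability in the guarded negation fragment GNFO is decidable, and satisfiable sentences have finite models. GNFO expresses all Boolean combinations of FGTGDs, Boolean UCQs, and sentences $\forall x\bigvee_iP_i(x)$. Also, if $D\wedge\Sigma\not\models Q$ for finite $D$, FGTGDs $\Sigma$ and a UCQ $Q$, then a finite model containing $D$ witnesses this.
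\item[(G2)] \cite[Section 5]{BBC} From guarded TGDs $\Sigma$ and a Boolean UCQ $Q$ one can compute full guarded TGDs $\Pi$ and a Boolean UCQ $Q_1$, over a larger schema, such that $B\wedge\Sigma\models Q$ iff $\Pi(B)\models Q_1$ for all $B$ over the original schema. This is the rewriting into internally-guarded Datalog, applied to each disjunct. It covers infinite $B$, since each side holds iff it holds for a finite subinstance.
\item[(G3)] \cite{HO} For each finite instance $N$ there are a finite instance $N^*$, all of whose cliques are guarded, and a guarded cover $\pi:N^*\to N$. The latter means that $\pi$ is a homomorphism and restricts to an isomorphism from each guarded set onto its image. Moreover, for each guarded set $X$ of $N^*$ and fact $\alpha$ of $N$, some fact $\alpha^*$ of $N^*$ with $\pi(\alpha^*)=\alpha$ contains all $x\in X$ for which $\pi(x)$ occurs in $\alpha$. Nullary facts are copied unchanged.
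\end{itemize}

\para{Universal sentences and tilings}
A \emph{universal sentence} is $\forall\bar x\,\chi$ with $\chi$ quantifier-free and relational, possibly using equality. By compactness, a structure has an expansion satisfying such a sentence iff each finite substructure has one.

Let $T$ be a finite set of tiles with horizontal and vertical compatibility relations. Whether $T$ tiles the plane is $\Pi^0_1$-complete \cite{Berger}. It does so iff it tiles every finite square. Whether $T$ has a \emph{periodic} tiling, that is, tiles $(\mathbb Z/n)^2$ for some $n$, is $\Sigma^0_1$-complete \cite{GK}.

For a binary relation $\Succ$, let $\mathrm{Tile}_T(\Succ)$ be a universal sentence with one new binary relation per tile, saying the following. Each pair $(x,y)$ carries exactly one tile. If $\Succ(x,x')$, then the tiles at $(x,y),(x',y)$ are horizontally compatible and those at $(y,x),(y,x')$ are vertically compatible. In a model, a directed $\Succ$-path on $n$ elements gives a tiling of the $n\times n$ square, and a directed cycle gives a periodic tiling.

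\section{Tools for the main results}\label{sec:tools}

The first two tools serve decidability and the other two serve undecidability. Their proofs are in Appendix~\ref{app:tools}.

\para{Certain answer rewriting for chordal rules}
Let $\Sigma$ be chordal FGTGDs, $Q$ a Boolean UCQ and $\V$ CQ views, all over a schema $\sigma$. Let $k$ bound the number of variables in each rule and in $Q$, and let $\Gd$ be a new $k$-ary relation. An instance over $\sigma\cup\{\Gd\}$ is \emph{covered} if $\Gd$ holds of every $k$-tuple whose entries form a clique of its $\sigma$-reduct. Entries may repeat, and $\Gd$ may hold of other tuples too. On covered instances, chordal rules behave like guarded ones.

\begin{proposition}\label{prop:rewrite}
One can compute full guarded TGDs $\Pi$ and a Boolean UCQ $Q_1$ such that, for every covered $B$,
\[
B|_\sigma\wedge\Sigma\models Q\quad\text{iff}\quad\Pi(B)\models Q_1 .
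\]
\end{proposition}

\para{Eliminating the views}
The instance $\Back(I)$ may contain an infinite grid even when $I$ has bounded treewidth. However, guarded rules can pass information between blocks only through guarded sets of exposed elements. We can therefore summarize each block by frontier-guarded rules on $I$. This is a guard-preserving variant of the inverse rules method \cite{DGL}.

\begin{proposition}\label{prop:views}
One can compute full FGTGDs $\Gamma$, with no $\sigma$-relation in a head, and a Boolean UCQ $Q_2$ such that, for every covered $N$,
\[
\Back(N|_\sigma)\wedge\Sigma\models Q\quad\text{iff}\quad\Gamma(N)\models Q_2 .
\]
\end{proposition}

\para{Certifying that the chase does not fold}
We now drop chordality. A chase under FGTGDs can be arranged as a regular tree, so homomorphisms out of it are described by a game, much like the existential pebble game \cite{KV}. A universal sentence can check a winning strategy for the player who denies that a homomorphism exists.

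\begin{proposition}\label{prop:cert}
Let $\Sigma$ be FGTGDs and $D$ a nonempty finite instance, both over $\sigma$. There are a universal model $C$ of $D$ and $\Sigma$, of finite treewidth, and a universal sentence $\psi_0$ with the following property. A $\sigma$-structure $M$ has an expansion satisfying $\psi_0$ iff $C$ maps into no finite substructure of $M$.
\end{proposition}

\para{Tilings from long paths}
A structure that does not map into a finite part of itself has arbitrarily long paths. The next sentence forces a large tiled square onto each long path. We satisfy it using breadth-first layerings of chordal graphs, a technique from nonrepetitive colouring \cite{KP}.

\begin{proposition}\label{prop:layers}
From a schema $\sigma$, a number $w\ge1$ and a tile set $T$ one can compute a universal sentence $\theta_{w,T}$ such that:
\begin{itemize}
\item[(a)] if $T$ tiles the plane, every $\sigma$-structure having a tree decomposition with bags of size at most $w$ has an expansion satisfying $\theta_{w,T}$;
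\item[(b)] otherwise, the $\sigma$-reduct of every model of $\theta_{w,T}$ maps into a finite substructure of itself.
\end{itemize}
\end{proposition}

\section{Applying the tools for decidability}\label{sec:dec}

\para{Chordal rules and CQ views}
The following theorem places no condition on the shape of the query or the views.

\begin{theorem}\label{thm:chordal}
Monotonic determinacy is decidable when $\Sigma$ ranges over sets of chordal FGTGDs, $Q$ over Boolean UCQs, and $\V$ over CQ views. For these inputs it coincides with finite monotonic determinacy.
\end{theorem}

\begin{proof}
Take $\Gamma$ and $Q_2$ from Proposition~\ref{prop:views}. Form $Q^g$ and $\Sigma^g$ by adding to each disjunct of $Q$, and to each head in $\Sigma$, a $\Gd$-atom listing all its variables. Let $\Delta$ be the linear rules that put into $\Gd$ every $k$-tuple of elements of a single fact, for all relations in use. Consider the GNFO sentence
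\[
\Phi=Q^g\wedge\Sigma^g\wedge\Gamma\wedge\Delta\wedge\neg Q_2 .
\]
We show that a counterexample yields a model of $\Phi$, and that a model of $\Phi$ yields a finite counterexample. The theorem then follows from (G1).

Given a counterexample $(I,I')$, let $N$ be $I$ with $\Gd$ holding of all $k$-tuples. Then $\Gamma(N)\not\models Q_2$ by Proposition~\ref{prop:views}. The other conjuncts of $\Phi$ hold in $\Gamma(N)$ because its $\sigma$-reduct is $I$ and $\Gd$ is total.

Conversely, suppose $\Phi$ is satisfiable. Take a finite model $N$ by (G1), and $\pi:N^*\to N$ by (G3). We claim that $N^*\models\Phi$. It falsifies $Q_2$ because it maps into $N$. Each rule in $\Phi$ is frontier-guarded and has a head atom containing all head variables. Given a match of the body in $N^*$, project it to $N$ and let $\alpha$ be the image of that head atom in a witness there. Lift $\alpha$ to a fact $\alpha^*$ containing the frontier of the match. Since $\pi$ is an isomorphism on the elements of $\alpha^*$, the whole head lifts. The same argument, with $X=\emptyset$, lifts $Q^g$.

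Let $N_0$ be the reduct of $N^*$ to $\sigma\cup\{\Gd\}$, and let $I=N^*|_\sigma$. All cliques of $N^*$ are guarded and $\Delta$ holds, so $N_0$ is covered. Since $\Gamma(N_0)\subseteq N^*$, Proposition~\ref{prop:views} gives $\Back(I)\wedge\Sigma\not\models Q$. As $\Back(I)$ is finite, (G1) provides a finite model $I'\supseteq\Back(I)$ of $\Sigma\wedge\neg Q$. Then $(I,I')$ is a finite counterexample.
\end{proof}

\para{Finite universal models and UCQ views}
The next case is standard: the process of \cite[Proposition 1]{BKMO} becomes an algorithm.

\begin{proposition}\label{prop:fes}
If $\Sigma$ has finite universal models, then monotonic determinacy of Boolean UCQs over UCQ views w.r.t.\ $\Sigma$ is decidable and coincides with its finite variant.
\end{proposition}

\begin{proof}
For each disjunct of $Q$, compute a finite universal model $J$. For each fact of $\V(J)$, choose a disjunct of its view and instantiate it with fresh hidden elements. For each of the finitely many resulting instances, compute a finite universal model $J'$. If some $J'$ falsifies $Q$, then $(J,J')$ is a finite counterexample. Conversely, given a counterexample $(I,I')$, some $J$ maps into $I$. Choose the disjuncts that witness the images of its view facts in $I'$. The resulting $J'$ maps into $I'$ and so falsifies $Q$.
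\end{proof}

\section{Matching undecidability}\label{sec:und}

\para{CQ views}
No further body graph can be admitted in Theorem~\ref{thm:chordal}.

\begin{theorem}\label{thm:cycle}
For every finite non-chordal graph $G$ there are a Boolean CQ $Q$, a linear TGD $\lambda$, and a full frontier-one TGD $\rho$ with body graph $G$, all over unary and binary relations, with the following property. Given CQ views $\V$ over these relations, it is undecidable whether $Q$ is monotonically determined over $\V$ w.r.t.\ $\{\lambda,\rho\}$. The same holds for finite monotonic determinacy.
\end{theorem}

As in \cite[Theorem 16]{BKMO}, the linear rule creates a chain attached to a single hub, so that views can pair arbitrary points of the chain. We read such a pair as a configuration of a two-counter machine and put the transitions in the views. A chordless cycle lets $\rho$ pass a token between two blocks that share a pair. The proof is in Appendix~\ref{app:cycle}. The rule $\lambda$ has two frontier variables, and by \cite[Theorem 8]{BKMO} one would not suffice. Theorems~\ref{thm:chordal} and~\ref{thm:cycle} give our first dichotomy.

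\begin{corollary}
Let $\mathcal G$ be a class of finite graphs containing the single edge. For FGTGDs with body graphs in $\mathcal G$, monotonic determinacy of Boolean CQs over CQ views is decidable iff all graphs in $\mathcal G$ are chordal. The same holds in the finite.
\end{corollary}

\para{UCQ views}
Here no frontier-guarded rule set beyond those of Proposition~\ref{prop:fes} is decidable.

\begin{theorem}\label{thm:ucq}
Fix any set $\Sigma$ of FGTGDs. Let the input be a Boolean CQ and a set of UCQ views, over an arbitrary schema extending that of $\Sigma$.
\begin{enumerate}
\item If $\Sigma$ has finite universal models, then monotonic determinacy w.r.t.\ $\Sigma$ and its finite variant coincide and are decidable.
\item Otherwise, monotonic determinacy w.r.t.\ $\Sigma$ is $\Sigma^0_1$-complete and its finite variant is $\Pi^0_1$-complete. In particular, both are undecidable and they differ.
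\end{enumerate}
\end{theorem}

The link to our tools is the following lemma, proved in Appendix~\ref{app:guess}. Disjunctive views guess a structure, and the query detects violations of a universal sentence in it.

\begin{lemma}\label{lem:guess}
Let $C$ be a universal model of a nonempty finite $D$ and FGTGDs $\Sigma$. From a universal sentence $\psi$ one can compute a Boolean CQ and UCQ views that have a counterexample w.r.t.\ $\Sigma$ iff $C$ maps into a model of $\psi$, and have a finite counterexample iff $C$ maps into a finite model of $\psi$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ucq}]
Part 1 is Proposition~\ref{prop:fes}. The upper bounds in part 2 hold because monotonic determinacy is a first-order entailment and finite counterexamples can be enumerated.

For hardness, fix a finite $D_0$ without a finite universal model. It is nonempty. Form $D$ by marking each element with its own new unary relation, and let $\sigma$ be the schema of $D$ and $\Sigma$. Take $C$ and $\psi_0$ from Proposition~\ref{prop:cert}. Then
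\begin{equation}
C\text{ maps into no finite substructure of itself.}\tag{$*$}
\end{equation}
Indeed, an endomorphism with finite image has an idempotent power, which fixes $D$ because of the markers. A retract of a model of TGDs is again a model. Dropping the markers from this retract would give a finite universal model of $D_0$.

\emph{All instances.} Let $w$ bound the bag size in a tree decomposition of $C$. For a tile set $T$, put $\psi=\psi_0\wedge\theta_{w,T}$, with disjoint auxiliary relations in the two conjuncts.

If $T$ tiles the plane, then $C$ itself expands to a model of $\psi$, by $(*)$ and Propositions~\ref{prop:cert} and~\ref{prop:layers}(a). Suppose it does not, and that $C$ maps into a model $M$ of $\psi$. By Proposition~\ref{prop:layers}(b), $C$ maps into a finite substructure of $M$, which contradicts $M\models\psi_0$. So Lemma~\ref{lem:guess} reduces non-tileability to monotonic determinacy.

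\emph{Finite instances.} Call a finite $\sigma$-structure \emph{critical} if $C$ maps into it but into none of its proper substructures. We claim that for each $n$ there is a critical structure with at least $n$ elements.

Up to isomorphism, finitely many instances $F$ have fewer than $n$ elements and do not map into $C$. Consider the GNFO sentence saying that $\Sigma$ holds, that $D$ has a match, and that no such $F$ has a match. It is true in $C$, so it has a finite model, and $C$ maps into that model. A minimal substructure $M$ into which $C$ maps is critical. If $M$ had fewer than $n$ elements it would map into $C$, contradicting $(*)$.

Let $\psi_0^z$ be $\psi_0$ with its quantifiers relativized to $X_z=\{x:\neg\Succ(z,x)\}$, and with $z$ as an extra argument of each auxiliary relation. Put
\[
\psi=\mathrm{Tile}_T(\Succ)\wedge\forall z\,\psi_0^z .
\]
This is a universal sentence.

Suppose $C$ maps into a finite model $M$ of $\psi$. By Proposition~\ref{prop:cert}, $C$ maps into none of the substructures $X_z$, so each of them is proper. Hence every element has a $\Succ$-successor. There is then a $\Succ$-cycle, and $T$ has a periodic tiling.

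Conversely, suppose $T$ tiles $(\mathbb Z/n)^2$. Take a critical $M$ with a surjection $c:M\to\mathbb Z/n$. Let $\Succ(z,x)$ hold iff $c(x)=c(z)+1$, and give $(x,y)$ the tile at $(c(x),c(y))$. Each $X_z$ is a proper substructure, so it has an expansion satisfying $\psi_0$ by Proposition~\ref{prop:cert}. The extra argument lets us combine these expansions into a finite model of $\psi$ into which $C$ maps.

So Lemma~\ref{lem:guess} reduces the absence of a periodic tiling to finite monotonic determinacy.
\end{proof}

\section{Conclusions}\label{sec:conc}

The table summarizes the results for Boolean CQs and sets of FGTGDs. Each entry applies to both the finite and the unrestricted problem.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
Rule set & CQ views & UCQ views\\
\hline
Has finite universal models & Decidable & Decidable\\
Otherwise, chordal & Decidable & Undecidable for every set\\
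Otherwise, not chordal & Undecidable for some sets & Undecidable for every set\\
\hline
\end{tabular}
\end{center}

For CQ views our classification is by body graph. A classification of individual rule sets remains open, as does the exact complexity in Theorem~\ref{thm:chordal}.

\appendix

\section{Proofs for the tools of Section~\ref{sec:tools}}\label{app:tools}

\subsection{Proof of Proposition~\ref{prop:rewrite}: rewriting chordal rules}

For each rule $\beta\to\exists\bar y\,\eta$ of $\Sigma$, take a tree decomposition of the body graph whose bags $X_t$ are nonempty cliques. Each atom lies in a bag, so we can root it at a bag containing the frontier. Let $\bar s_t$ list the variables that $X_t$ shares with its parent, or the frontier if $t$ is the root. With new relations $P_t$, replace the rule by
\begin{align*}
\Gd(X_t)\wedge\beta|_{X_t}\wedge\bigwedge_{t'\text{ child of }t}P_{t'}(\bar s_{t'})&\to P_t(\bar s_t)\qquad\text{for each node }t,\\
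P_{\mathrm{root}}(\bar s_{\mathrm{root}})&\to\exists\bar y\,\Big(\eta\wedge\bigwedge_{\bar z}\Gd(\bar z)\Big).
\end{align*}
Here $\Gd(X_t)$ lists $X_t$ with repetitions, $\beta|_{X_t}$ consists of the atoms inside $X_t$, and $\bar z$ ranges over all $k$-tuples of variables of $\eta$. The resulting set $\Sigma^+$ is guarded. By (G2) it suffices to show, for covered $B$, that $B|_\sigma\wedge\Sigma\models Q$ iff $B\wedge\Sigma^+\models Q$.

A model of $\Sigma$ containing $B|_\sigma$ yields a model of $\Sigma^+$ that contains $B$ and has the same $\sigma$-facts. Make $\Gd$ total on its elements and those of $B$. Let $P_t$ contain the tuples that extend to a match of the atoms in the subtree at $t$. This proves the implication from right to left.

For the other implication, chase $B$ with $\Sigma^+$. By induction, each $P_t$-fact extends to a match of the atoms in the subtree at $t$. Thus a root rule fires only on elements that already share a $\sigma$-fact, and it creates no edge between old elements in the $\sigma$-reduct. Any new clique of that reduct contains a new null, so it lies in the new copy of $\eta$ and receives its $\Gd$-facts. Hence the reduct of the chase to $\sigma\cup\{\Gd\}$ is covered.

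Now any match of $\beta$ in the chase sends each $X_t$ onto a clique. All the corresponding $P_t$-facts are therefore derived, and the head is satisfied. So the $\sigma$-reduct of the chase is a model of $\Sigma$ containing $B|_\sigma$. If $B|_\sigma\wedge\Sigma\models Q$, the chase satisfies $Q$, as required. \qed

\subsection{Proof of Proposition~\ref{prop:views}: eliminating the views}

Take $\Pi$ and $Q_1$ from Proposition~\ref{prop:rewrite}, and replace the relations of $\sigma$ in them by primed copies. Let $\tau$ consist of these copies, $\Gd$, and the auxiliary relations of $\Pi$ and $Q_1$.

A \emph{pattern} $\phi(\bar x,\bar y)$ is a view body in which some answer variables may have been identified. Here $\bar x$ lists the remaining answer variables and $\bar y$ the quantified ones. For a set $F$ of $\tau$-atoms over $\bar x$, let $[\phi,F]$ be the closure under $\Pi$ of the following \emph{initial atoms}:
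\begin{itemize}
\item the primed copy $\phi'$ of $\phi$, and the atoms of $F$;
\item each $\Gd(\bar z)$ over $\bar x\bar y$ whose entries from $\bar x$, if there are any, occur together in one atom of $F$.
\end{itemize}
Let $\Gamma$ consist of $\Pi$ and all rules $\phi\wedge F\to\alpha$ where $\alpha\in[\phi,F]$ uses only variables from $\bar x$. This set is finite and computable. Since $\Pi$ is full and guarded, the variables of $\alpha$ occur together in an initial atom, and therefore in an atom of $\phi$ or $F$. So $\Gamma$ is frontier-guarded.

Fix a covered $N$. Put $I=N|_\sigma$ and $K=\Gamma(N)|_\tau$. Each block $b$ of $\Back(I)$ is an isomorphic copy of a pattern $\phi_b$. Let $K_b$ consist of the facts of $K$ all of whose elements are exposed in $b$. Define
\[
U=K\cup\bigcup_b[\phi_b,K_b],
\]
where $[\phi_b,K_b]$ is placed on the elements of $b$.

Let $B_{\min}$ be the primed copy of $\Back(I)$, with $\Gd$ on exactly those tuples that form cliques. Let $B_{\max}$ be the same copy, with $\Gd$ on all tuples of elements of $N\cup\Back(I)$. We claim that
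\begin{equation}\label{eq:sandwich}
\Pi(B_{\min})\subseteq U\subseteq\Pi(B_{\max}).
\end{equation}

For the right inclusion, consider a match of $\phi\wedge F$ in $I\cup\Pi(B_{\max})$. It gives a view fact of $I$, and hence a block. Keep the values of $\bar x$ and send $\bar y$ to the hidden elements of this block. This maps the initial atoms, and so all of $[\phi,F]$, into $\Pi(B_{\max})$. Thus $I\cup\Pi(B_{\max})$ satisfies $\Gamma$. It also contains $N$, so $K\subseteq\Pi(B_{\max})$. The same mapping now gives $[\phi_b,K_b]\subseteq\Pi(B_{\max})$.

For the left inclusion, first note that $B_{\min}\subseteq U$. The exposed elements of a clique of $\Back(I)$ form a clique of $I$, so all $k$-tuples of them are $\Gd$-facts of $N$. If the clique also has a hidden element, it lies in one block $b$, and its $\Gd$-facts are initial atoms of $[\phi_b,K_b]$.

It remains to see that $U$ is closed under $\Pi$. By the rules $\phi_b\wedge K_b\to\alpha$ of $\Gamma$, each fact of $U$ without hidden elements is in $K$. Consider a match in $U$ of a rule of $\Pi$. If the guard has no hidden element, all matched facts lie in $K$, which is closed under $\Pi$. Otherwise the guard lies on the elements of a single block $b$. Each matched fact then either contains a hidden element of $b$ or belongs to $K_b$. In both cases it lies in $[\phi_b,K_b]$, which is closed under $\Pi$. This proves \eqref{eq:sandwich}.

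Up to priming, both $B_{\min}$ and $B_{\max}$ are covered and have $\sigma$-reduct $\Back(I)$. By Proposition~\ref{prop:rewrite} and \eqref{eq:sandwich}, $U\models Q_1$ iff $\Back(I)\wedge\Sigma\models Q$.

Finally, consider the source-to-target TGDs that copy each $\tau$-fact, together with all TGDs $\phi\wedge F\to\exists\bar y\,[\phi,F]$. Their heads are written in a separate target copy of $\tau$. Applied to $\Gamma(N)$, they produce an instance homomorphically equivalent to $U$. Indeed, $K$ is copied, each $[\phi_b,K_b]$ is produced by a trigger, and the output of every trigger $\phi\wedge F$ maps into the corresponding $[\phi_b,K_b]$, fixing exposed elements. A match of a CQ with $m$ atoms in this instance uses at most $m$ triggers. So $Q_1$ unfolds effectively into a UCQ $Q_2$ with $\Gamma(N)\models Q_2$ iff $U\models Q_1$. \qed

\subsection{Proof of Proposition~\ref{prop:cert}: the certificate}

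\para{A regular chase}
Build a tree of potential chase steps. The root carries $D$. A node has one child for each rule and each map $f$ from the frontier of that rule to the elements carried by the node. The child carries the head, instantiated by $f$ and by fresh nulls. Enumerate the elements of each node in a fixed way. Label the node by its facts in terms of this enumeration, and by the rule and map that created it. The tree has bounded branching and finitely many labels, and the label of a node determines those of its children.

Let $Y$ be the least set of nodes that contains the root and has the following closure property. If a node is in $Y$, and the map $f$ of one of its children extends to a match of the rule body in the facts carried by $Y$, then that child is in $Y$. Let $C$ be the union of the facts carried by $Y$.

The instance $C$ arises from $D$ by chase steps. It satisfies $\Sigma$, because the frontier of any match lies in one fact and hence in one node of $Y$. So $C$ is a universal model, and $Y$ is a tree decomposition of it with bounded bags.

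Whether two positions in two nodes denote the same element is definable in monadic second-order logic (MSO) on the labelled tree. Hence so are the closure property and the least set $Y$. The labelled tree with $Y$ marked is thus the unique model of an MSO sentence. By Rabin's basis theorem \cite{Rabin}, every satisfiable MSO sentence on trees of bounded branching has a model with finitely many subtrees up to isomorphism.

Call the isomorphism types of subtrees rooted in $Y$ \emph{states}, and let $s_0$ be the state of the root. A state $s$ determines the facts $\beta_s(\bar x)$ of a node. It also determines finitely many \emph{moves}, one for each child in $Y$. A move $\mu$ has a target state and a conjunction of equalities $\gamma_\mu(\bar x,\bar y)$ listing the elements shared with that child.

\para{The sentence}
Introduce a relation $W_\mu(\bar x)$ for each move. Write $W_s$ for the disjunction of the $W_\mu$ over the moves from $s$, which is false if there are none. For states $s,t$, introduce a relation written $(t,\bar y)<(s,\bar x)$. The sentence $\psi_0$ says that $<$ is irreflexive and transitive, that $\beta_{s_0}(\bar x)\to W_{s_0}(\bar x)$, and that for each move $\mu$ from $s$ to $t$,
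\[
W_\mu(\bar x)\wedge\gamma_\mu(\bar x,\bar y)\wedge\beta_t(\bar y)\ \to\ W_t(\bar y)\wedge(t,\bar y)<(s,\bar x).
\]

Suppose $h$ maps $C$ into a model of $\psi_0$. Starting at the root, the axioms select an infinite branch of $Y$ along which the pairs $(\text{state},h(\text{elements}))$ strictly decrease. So the image of $h$ is infinite.

Conversely, suppose $C$ maps into no finite substructure of $M$. By compactness we may assume that $M$ is finite. A \emph{position} is a pair $(s,\bar a)$ with $M\models\beta_s(\bar a)$. For a move $\mu$ from $s$ to $t$, a \emph{$\mu$-reply} to it is a position $(t,\bar b)$ with $\gamma_\mu(\bar a,\bar b)$. Repeatedly delete a position that has, for some move $\mu$, no undeleted $\mu$-reply, and put its tuple into $W_\mu$. Order the deleted positions by time of deletion.

If a position with state $s_0$ survived, then choosing surviving replies down the tree would define a homomorphism from $C$ to $M$. So all such positions are deleted, and the expansion satisfies $\psi_0$. \qed

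\subsection{Proof of Proposition~\ref{prop:layers}: tilings from long paths}

We use binary relations $H_1,\dots,H_w$, and binary relations $\le_j$, $\rel{Up}_j$, $\Succ_j$ for $1\le j<w$. The sentence $\theta_{w,T}$ says that each $H_j$ is symmetric and irreflexive, that $H_1$ contains the Gaifman graph of the $\sigma$-reduct, and that $H_w$ is empty. For each $j<w$ it also says:
\begin{itemize}
\item[(L1)] $\le_j$ is a total preorder. We write $<_j$ for its strict part and $\sim_j$ for its equivalence, whose classes we call \emph{layers}.
\item[(L2)] If $H_j(x,y)$ and $x<_jy$, then no $z$ has $x<_jz<_jy$, and $\Succ_j(x',y')$ holds for all $x'\sim_jx$ and $y'\sim_jy$.
\item[(L3)] $\rel{Up}_j$ is reflexive. If $\rel{Up}_j(x,y)$ and $H_j(y,z)$, then $x<_jz$ implies $\rel{Up}_j(x,z)$, and $x\sim_jz\wedge x\ne z$ implies $H_{j+1}(x,z)$.
\item[(L4)] $\mathrm{Tile}_T(\Succ_j)$ holds, with separate tile relations for each $j$.
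\end{itemize}

\para{Part (a)}
We recall two properties of chordal graphs, with proofs; see \cite{KP}. In a finite chordal graph, choose a root in each component and let $d(x)$ be the distance from $x$ to its root.

First, suppose distinct $x,z$ have $d(x)=d(z)=i$ and are joined by a path whose interior has $d>i$. Then they are adjacent. Otherwise take a shortest such path, and a shortest path between them whose interior has $d<i$. Together these form a chordless cycle of length at least four.

Second, a clique $X$ on which $d=i\ge1$ has a common neighbour with $d=i-1$. Choose $u$ with $d(u)=i-1$ having as many neighbours in $X$ as possible. Suppose $z\in X$ is not one of them, and let $u'$ be a neighbour of $z$ with $d(u')=i-1$. By maximality, some $x\in X$ is adjacent to $u$ but not to $u'$. The first property makes $u,u'$ adjacent. Then $u,x,z,u'$ is a chordless cycle, a contradiction.

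By compactness it suffices to expand a finite structure. Let $H_1$ join distinct elements sharing a bag. This graph is chordal, with cliques of size at most $w$. Suppose $j<w$ and $H_j$ is chordal with cliques of size at most $w-j+1$. Take its distance function $d_j$, and let $H_{j+1}$ keep the edges on which $d_j$ is constant. This is a disjoint union of induced subgraphs, so it is chordal. By the second property its cliques have size at most $w-j$. In particular $H_w$ is empty.

Let $\le_j$ compare values of $d_j$, and let $\Succ_j(x,y)$ mean $d_j(y)=d_j(x)+1$. Let $\rel{Up}_j(x,y)$ mean that some $H_j$-walk from $x$ to $y$ has $d_j>d_j(x)$ at all vertices after the first. Then (L1) and (L2) hold, and the first property gives (L3). For (L4), give $(x,y)$ the tile at $(d_j(x),d_j(y))$ in a tiling of the plane.

\para{Part (b)}
Choose $n$ such that $T$ does not tile the $n\times n$ square, and let $M\models\theta_{w,T}$. Paths below have no repeated vertices.

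List in increasing order the layers met by an $H_j$-path. By (L2), consecutive layers in the list are joined by an edge of the path. Their representatives therefore form a directed $\Succ_j$-path. By (L4), the $H_j$-path meets fewer than $n$ layers.

Suppose all $H_{j+1}$-paths have at most $\ell$ vertices. We claim that an $H_j$-path meeting at most $s$ layers has at most $(\ell+1)^s-1$ vertices. By (L3), its vertices in its lowest layer, taken in order, form an $H_{j+1}$-path. So there are at most $\ell$ of them. Removing them leaves at most $\ell+1$ paths, each meeting at most $s-1$ layers. By induction on $s$, the total is at most
\[
\ell+(\ell+1)\big((\ell+1)^{s-1}-1\big)=(\ell+1)^s-1 .
\]
Since $H_w$ is empty, downward induction on $j$ gives a bound $L$ on the number of vertices in an $H_1$-path, and hence in a Gaifman path of $M|_\sigma$.

We finish with a standard argument on bounded tree-depth \cite{NO}. Each finite substructure of $M|_\sigma$ has a depth-first search forest with at most $L$ levels, in which every fact lies along a branch. Its canonical CQ can thus be written with quantifier rank at most $L$. There are finitely many such sentences up to equivalence, so the finite substructures fall into finitely many classes of homomorphic equivalence. Let $M_0$ be a finite substructure containing a representative of each class. Every finite substructure maps into $M_0$, and by compactness so does $M|_\sigma$. \qed

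\section{Proofs for the undecidability results of Section~\ref{sec:und}}

\subsection{Proof of Theorem~\ref{thm:cycle}: one non-chordal body}\label{app:cycle}

\para{The machine}
Fix a deterministic two-counter machine, started on input $n$ in configuration $(q_0,n,0)$, whose sets of accepted and rejected inputs are recursively inseparable. One exists by Minsky's simulation of Turing machines \cite{Minsky}. It accepts in state $q_{\mathrm{acc}}$ and rejects in another state, and neither has outgoing transitions. A transition goes from a state $q$ to a state $q'$. For each counter it increments, decrements a positive value, keeps the value, or keeps the value and requires it to be zero. At most one transition applies to any configuration.

\para{Rules and query}
Let $u,x,p_1,\dots,p_m,y$, with $m\ge1$, be a chordless cycle of $G$, and let $\bar o$ list the other vertices. Orient the edges arbitrarily and treat vertices as variables. With a separate relation for each vertex and each edge, put
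\[
\beta=\bigwedge_{s\text{ vertex}}U_s(s)\wedge\bigwedge_{(s,t)\text{ edge}}E_{st}(s,t).
\]
Let $\mathrm{Out}(u,x,y,\bar o)$ consist of the atoms containing no $p_i$, and let $\mathrm{In}(\bar p,x,y,\bar o)$ consist of those not containing $u$. Since $u$ is adjacent to no $p_i$, we have $\beta=\mathrm{Out}\wedge\mathrm{In}$. Write $\beta[h,a,b]$ for $\beta$ with $a$ for $x$, $b$ for $y$, and $h$ for every other variable. With $q$ ranging over states, define
\begin{align*}
\lambda:\quad&\rel{Ray}(h,r)\to\exists r'\,(a_q)_q\ \rel{Ray}(h,r')\wedge\rel{Next}(r,r')\wedge\bigwedge_q\big(\rel{St}_q(r,a_q)\wedge\beta[h,a_q,r]\big),\\
\rho:\quad&A(u)\wedge\beta\to A(p_1),\\
Q:\quad&\exists h\,r\ A(h)\wedge\rel{Ray}(h,r)\wedge\rel{Zero}(r).
\end{align*}

\para{Views}
Variables absent from the left-hand side are existentially quantified. There is a view $\rel{Step}_t$ for each transition $t$ from $q$ to $q'$. Only $\rel{Init}$ depends on the input $n$.
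\begin{align*}
\rel{Init}(a,b,\bar o):={}&A(u)\wedge\mathrm{Out}(u,a,b,\bar o)\wedge\rel{Zero}(b)\\
&\wedge\rel{Zero}(r_0)\wedge\bigwedge_{i<n}\rel{Next}(r_i,r_{i+1})\wedge\rel{St}_{q_0}(r_n,a),\\
\rel{Step}_t(a,b,a',b',\bar o):={}&\mathrm{In}(\bar p,a,b,\bar o)\wedge\mathrm{Out}(p_1,a',b',\bar o)\\
&\wedge\rel{St}_q(r,a)\wedge\rel{St}_{q'}(r',a')\wedge\delta^t_1(r,r')\wedge\delta^t_2(b,b'),\\
\rel{Fin}(a,b,\bar o):={}&\mathrm{In}(\bar p,a,b,\bar o)\wedge\rel{St}_{q_{\mathrm{acc}}}(r,a)\wedge\rel{Ray}(p_1,z)\wedge\rel{Zero}(z).
\end{align*}
Here $\delta^t_i(c,c')$ describes the action on counter $i$. It is $\rel{Next}(c,c')$ for an increment and $\rel{Next}(c',c)$ for a decrement. If the value is kept, we use a single variable for $c$ and $c'$, and add $\rel{Zero}(c)$ for a zero test.

We show that acceptance of $n$ implies monotonic determinacy, and that rejection gives a finite counterexample. An algorithm for either variant would then separate the two sets of inputs.

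\para{Accepted inputs}
Let $I,I'$ satisfy $\lambda$ and $\rho$, with $I\models Q$ and $\V(I)\subseteq\V(I')$. Starting from a match $h,r_0$ of $Q$, the rule $\lambda$ provides elements $r_i$ and $a_{q,i}$ of $I$ with $\rel{Next}(r_i,r_{i+1})$, $\rel{St}_q(r_i,a_{q,i})$ and $\beta[h,a_{q,i},r_i]$. No atom of $\beta$ contains both $x$ and $y$, so $\beta[h,a_{q,i},r_j]$ holds for all $i,j$.

Say that $(a_{q,i},r_j)$ \emph{codes} the configuration $(q,i,j)$, and let $\bar h=(h,\dots,h)$. Map $u$, $\bar p$ and $\bar o$ to $h$, and $z$ to $r_0$. This shows that $\V(I)$, and hence $\V(I')$, has an $\rel{Init}$-fact for the code of the first configuration, a $\rel{Step}$-fact for each step of the run, and a $\rel{Fin}$-fact for the last configuration.

We claim that for the code $(a,b)$ of each configuration of the run, $I'$ has an element $c$ with $A(c)\wedge\mathrm{Out}(c,a,b,\bar h)$. For the first configuration this is given by $\rel{Init}$. If it holds for $(a,b)$, the next $\rel{Step}$-fact gives $\bar p$ in $I'$ with $\mathrm{In}(\bar p,a,b,\bar h)$ and $\mathrm{Out}(p_1,a',b',\bar h)$. Then $\rho$ yields $A(p_1)$, which proves the claim for $(a',b')$. At the last configuration, the same argument with $\rel{Fin}$ gives $A(p_1)\wedge\rel{Ray}(p_1,z)\wedge\rel{Zero}(z)$. So $I'\models Q$.

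\para{Rejected inputs}
Let $\ell$ exceed all counter values in the run. Take distinct elements $h$, $r_i$ and $a_{q,i}$ for $0\le i\le\ell$. Let $I$ consist of $A(h)$, $\rel{Zero}(r_0)$, and all the facts
\[
\rel{Ray}(h,r_i),\quad\rel{Next}(r_i,r_{\min(i+1,\ell)}),\quad\rel{St}_q(r_i,a_{q,i}),\quad\beta[h,a_{q,i},r_i].
\]
This finite instance satisfies $Q$ and $\lambda$. It satisfies $\rho$ because $U_{p_1}$ holds only of $h$.

Call a $\rel{Step}$-block of $\Back(I)$ \emph{active} if its pair $(a,b)$ codes a configuration of the run. The counters of that configuration are below $\ell$, so the loop at $r_\ell$ plays no part and the transition of the block really applies to it. By determinism, $(a',b')$ codes the next configuration.

Form a finite instance $I'$ from $\Back(I)$ as follows. Add $A(p_1)$ in each active block. In each $\rel{Fin}$-block add $\rel{Next}(z,z)$ and, with fresh elements $a_q$, the facts $\rel{St}_q(z,a_q)$ and $\beta[p_1,a_q,z]$. Then $\V(I)\subseteq\V(I')$ and $\lambda$ holds. The only $\rel{Ray}$-facts start at the element $p_1$ of a $\rel{Fin}$-block, which is not in $A$. So $I'\not\models Q$.

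It remains to check $\rho$. Let $\mu$ match its body in $I'$. Then $\mu(u)$ is the element $u$ of the $\rel{Init}$-block or the element $p_1$ of an active block. In the relations for the edges $ux$ and $uy$, this element occurs only in the $\mathrm{Out}$-part of its block. So $(\mu(x),\mu(y))$ codes a configuration of the run.

As $\mu(x)$ is exposed, the atom for the edge $xp_1$ is matched in the $\mathrm{In}$-part of a block with $a=\mu(x)$. This is not a $\rel{Fin}$-block, since the run never visits $q_{\mathrm{acc}}$. So it is a $\rel{Step}$-block. In each of the relations for the edges $p_1p_2,\dots,p_my$, that block has exactly one fact, and its hidden elements occur in no other block. Following these edges forces $\mu(y)=b$. Hence the block is active, and $A(\mu(p_1))$ holds. Thus $(I,I')$ is a finite counterexample. \qed

\subsection{Proof of Lemma~\ref{lem:guess}: from universal sentences to views}\label{app:guess}

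Let $\sigma$ be the schema of $D$ and $\Sigma$, and regard it as part of the schema of $\psi$. We may assume that $\psi$ does not use equality. To arrange this, replace equality by a new relation axiomatized as a congruence. Taking quotients preserves both finiteness and the existence of a homomorphism from $C$. Write $\neg\psi$ as $\bigvee_{p=1}^m\exists\bar z_p\,\chi_p(\bar z_p)$, where $m\ge1$, the $\chi_p$ are conjunctions of literals, and the tuples $\bar z_p$ are disjoint.

\para{The query}
We express the disjunction inside a CQ by adding a truth-value argument to each relation, a device going back to \cite{GP}. For each relation $S$ in the schema of $\psi$, take new relations $S^+$ and $S^-$ with one more argument. Obtain $\chi_p^*(\bar z_p,b_p)$ from $\chi_p$ by replacing each positive literal $S(\bar z)$ with $S^+(\bar z,b_p)$, and each negative literal $\neg S(\bar z)$ with $S^-(\bar z,b_p)$.

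The variables $o$ and $e$ will stand for false and true. With new relations $\rel{One}$ and $\rel{Or}$, let $\mathrm{Gad}(o,e)$ consist of $\rel{One}(e)$, all atoms $S^\pm(o,\dots,o)$, and the atoms $\rel{Or}(\bar c)$ for all $\bar c\in\{o,e\}^m$ containing $e$. Treat the elements $\bar d$ of $D$ as further variables. Let $Q$ be the existential closure of
\[
D(\bar d)\wedge\mathrm{Gad}(o,e)\wedge\rel{Or}(b_1,\dots,b_m)\wedge\bigwedge_p\chi^*_p(\bar z_p,b_p),
\]
and let $Q(e)$ be the same query with $e$ left free.

\para{The views}
Let $\mathrm{adom}(x)$ be the UCQ saying that $x$ occurs in a $\sigma$-fact. For $R\in\sigma$, and for $S$ in the schema of $\psi$, define
\begin{align*}
V_0(\bar d,o,e)&:=D(\bar d)\wedge\mathrm{Gad}(o,e),\\
V_R(\bar x,e)&:=\big(Q(e)\wedge R(\bar x)\big)\vee R^+(\bar x,e),\\
W_S(\bar x,e)&:=\Big(Q(e)\wedge\bigwedge_i\mathrm{adom}(x_i)\Big)\vee S^+(\bar x,e)\vee S^-(\bar x,e).
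\end{align*}
Distributing conjunction over disjunction makes these UCQs.

\para{From a counterexample to a model}
Let $(I,I')$ be a counterexample. Fix a match of $Q$ in $I$, with values $\bar d,o,e$. Define $M$ on the active domain of $I|_\sigma$ by putting $\bar c$ into $S^M$ iff $S^+(\bar c,e)\in I'$. It is finite if $I$ is.

Since $I'\not\models Q$, no disjunct containing $Q(e)$ has a match in $I'$. The views $V_R$ therefore give $I|_\sigma\subseteq M$. As $C$ maps into $I|_\sigma$, it maps into $M$. The views $W_S$ give $S^-(\bar c,e)\in I'$ for each tuple $\bar c$ of $M$ outside $S^M$.

Suppose $M\models\chi_p(\bar c)$. Then $I'\models\chi_p^*(\bar c,e)$. By $V_0$, also $I'\models D(\bar d)\wedge\mathrm{Gad}(o,e)$. Sending $\bar z_{p'}$ and $b_{p'}$ to $o$ for all $p'\ne p$ completes a match of $Q$ in $I'$, a contradiction. Hence $M\models\psi$.

\para{From a model to a counterexample}
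Suppose $C$ maps into a model $M$ of $\psi$. We first choose a $\sigma$-instance $J\models\Sigma$ that has a match of $D$ and a homomorphism $g$ into $M$. In general $J=C$ will do.

If $M$ is finite, we can choose $J$ finite. Take unary relations $P_a$ for $a\in M$. Consider the GNFO sentence saying that $\Sigma$ holds, that $D$ has a match, that every element is in some $P_a$, and that $R(\bar x)\wedge\bigwedge_iP_{a_i}(x_i)$ has no match when $R\in\sigma$ and $\bar a\notin R^M$. An expansion of $C$ satisfies it. By (G1) it has a finite model, whose $\sigma$-reduct serves as $J$.

Let $I$ be the disjoint union of $J$ and the canonical database of the atoms of $Q$ outside $\sigma$. Form $I'$ from $I$ in two steps. First delete $\rel{Or}(b_1,\dots,b_m)$. Then, for each $S$ and each tuple $\bar c$ over $J$, add $S^+(\bar c,e)$ if $g(\bar c)\in S^M$, and add $S^-(\bar c,e)$ otherwise. Both instances have $\sigma$-reduct $J$, so they satisfy $\Sigma$. They are finite if $J$ is, and $I\models Q$.

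We check that $\V(I)\subseteq\V(I')$. Only $e$ satisfies $\rel{One}$, and every $\rel{Or}$-atom of $\mathrm{Gad}$ contains the variable $e$. So no match of $V_0$ uses the deleted fact. An answer to $V_R$ or $W_S$ obtained through $Q(e)$ consists of a tuple over $J$ followed by $e$, and the added facts witness it. For $V_R$ this uses that $g$ is a homomorphism. All other answers keep their witnesses.

Finally, every $\rel{Or}$-fact of $I'$ contains $e$. A match of $Q$ in $I'$ would therefore send some $b_p$ to $e$. The only $S^\pm$-facts with last argument $e$ are the added ones. Composing the match with $g$ would then satisfy $\chi_p$ in $M$, which is impossible. So $(I,I')$ is a counterexample. \qed

\end{document}
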